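# A Simpler Proof that Sound Feature Pruning is NP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hao, Chen, Trevizan and Thiébaux showed that it is NP-complete to prune as many redundant features as possible while respecting a given dependency relation. Their reduction from hitting set builds two families of features and reasons about the form of an optimal solution. We give a shorter proof that needs neither auxiliary features nor an optimality argument. We write an instance of 3-dimensional matching as a table, treat each cell as a feature, and let the last two cells of each row depend on the first. Correctness follows from one count. The same proof shows that it is NP-complete to decide whether all redundancy can be removed, even when each feature is redundant with at most two others. As in the original theorem, feature values and dependencies are part of the input and need not come from a particular feature generator.

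## 1 Introduction

Many methods for learning to plan rely on automatically generated features, such as Description Logic Features [10] and Weisfeiler-Leman Features [5]. Different features often agree on every training state, and one would like to keep only one of them. However, features are computed from other features, so a duplicate may still be needed. Hao et al. [8] call the resulting optimisation problem MaxFeaturePrune and prove it NP-complete [8, Theorem 4.4]. We know of no other proof of this theorem.

Their proof encodes hitting set with one feature for each element and another for each incidence between an element and a set. It argues that an optimal solution keeps exactly one incidence feature per set, and then relates the remaining optimisation to the size of a minimum hitting set.

In this paper, we observe that an instance of 3-dimensional matching can be read directly as a pruning problem. Each occurrence of an element in a triple is a feature, and occurrences of the same element are redundant. We allow only as many kept features as there are elements, which leaves nothing to optimise. The only external result in the proof is the NP-completeness of 3-dimensional matching, which, like hitting set, is on Karp's original list [9].

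Section 2 defines the two problems. Section 3 gives the proof and compares it with the original. Sections 4 and 5 discuss related and future work.

## 2 Background

### *2.1 Sound Feature Pruning*

Let $\mathbf{C}$ be a finite set of features and $\mathsf{S}$ a finite set of training states. We are given the value $c(s)$ for every $c \in \mathbf{C}$ and $s \in \mathsf{S}$. We are also given a list of the pairs of distinct features $(c, c')$ such that $c$ *depends on* $c'$, meaning that $c'$ is computed in the course of computing $c$. Two distinct features are *redundant* with each other if they agree on all of $\mathsf{S}$. Agreement on $\mathsf{S}$ partitions $\mathbf{C}$ into *redundancy classes*.

We describe a pruning by the features that it keeps. The two conditions below are those that Hao et al. require of a solution [8, Section 4.3].

**Definition 2.1** (Sound Set)**.** A set $K \subseteq \mathbf{C}$ is *sound* if

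- **(S1)** $K$ meets every redundancy class, and
- **(S2)** whenever $c \in K$ depends on $c'$, we also have $c' \in K$.

**Definition 2.2** (MaxFeaturePrune, Decision Version)**.** Given $\mathbf{C}$ with its values and dependencies, and an integer $k$, decide whether there is a sound set of size at most $k$, that is, whether at least $|\mathbf{C}| - k$ features can be pruned.

Hao et al. also define soundness for the removal of a single feature. Remark 3.4 shows that the theorem holds under that reading too.

### *2.2 3-Dimensional Matching*

**Definition 2.3** (3DM)**.** Given disjoint sets $X, Y, Z$ of $q$ elements each and a set of triples $T \subseteq X \times Y \times Z$, decide whether $T$ has a *matching*: $q$ triples that together contain all $3q$ elements.

3DM is NP-complete [9], and remains so when no element occurs in more than three triples [6, Problem SP1]. We number the elements $1, \ldots, 3q$. We may assume that each occurs in some triple, since otherwise the answer is trivially no.

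## 3 Feature Pruning on a Table of Triples

**Theorem 3.1** (Hao et al. [8])**.** *MaxFeaturePrune is NP-complete.*

*Proof.* The problem is in NP because (S1), (S2) and $|K| \leq k$ can be checked in polynomial time.

Given a 3DM instance, write its triples as the rows of a table with three columns. Make each cell a feature whose value, on a single training state, is the element written in it. Let the second and third cells of each row depend on the first cell of that row, and set $k = 3q$. This takes polynomial time, and (S1) now says that every element appears in a cell of $K$.

If $T$ has a matching, then the $3q$ cells in its rows form a sound set: they contain every element, and no dependency leaves a row.

Conversely, let $K$ be sound with $|K| \leq 3q$. By (S1), each of the $3q$ elements appears in $K$, hence exactly once, so $K$ has exactly $|X| = q$ cells in the first column. By (S2), all of $K$ lies in the rows of these $q$ cells. These rows therefore contain every element and form a matching. □

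**Example 3.2.** Let $X = \{1,2\}$, $Y = \{3,4\}$ and $Z = \{5,6\}$. The four triples below give twelve features in six redundancy classes. The bold cells are a sound set of size $k = 6$, and their rows are a matching.

| $X$ | $Y$ (depends on the first cell) | $Z$ (depends on the first cell) |
|:-:|:-:|:-:|
| **1** | **3** | **5** |
| 1 | 4 | 5 |
| 2 | 3 | 5 |
| **2** | **4** | **6** |

The instances in the proof are very restricted, so we obtain a sharper statement with no further construction.

**Corollary 3.3.** *MaxFeaturePrune remains NP-complete when all of the following hold:*

1. *there is one training state;*
2. *the features split into disjoint groups of three, two members of each group depend on the third, and there are no other dependencies;*
3. *every redundancy class has at most three features;*
4. *$k$ is the number of redundancy classes, so the question is whether all redundancy can be removed.*

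*Proof.* The reduction always satisfies 1, 2 and 4. The class of an element has one cell for each triple containing it, so 3 holds when we start from 3DM with at most three occurrences per element. □

**Remark 3.4** (Pruning One Feature at a Time)**.** In [8, Definition 4.3], removing a feature $c$ from the current set is sound if $c$ is redundant with another remaining feature and no remaining feature depends on $c$. One may therefore ask instead whether a sequence of such removals leaves at most $k$ features. This problem is in NP, with the sequence as a certificate.

For acyclic dependencies, the two questions are equivalent. In one direction, $\mathbf{C}$ satisfies (S1) and (S2), and every sound removal preserves both. In the other, given a sound set $K$, order $\mathbf{C} \setminus K$ so that each feature precedes those it depends on, and remove the features in that order. When $c$ is removed, it is redundant with a member of $K$ by (S1). Any feature depending on $c$ lies outside $K$ by (S2), and so has already been removed. Our reduction produces acyclic dependencies, so Theorem 3.1 and Corollary 3.3 hold for both formulations.

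**What has been simplified?** The original proof is already short, but two of its components are no longer needed.

- *The auxiliary features.* Both reductions have one feature per incidence in the input. The original adds a feature for each element and places these in a special redundancy class. Here the incidences are the only features, and one rule, equality of entries, determines every class.
- *The optimality argument.* The original first establishes that optimal solutions keep one feature from each class of incidences, and then compares the optima of two problems. Here every solution within the budget keeps one feature per class, because there is no room for more.

The new proof also yields more. On the instances of [8], asking for one feature per class amounts to asking whether a single element hits every set, which is easy. Corollary 3.3 therefore does not follow from that reduction.

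## 4 Related Work

The closest work is that of Hao et al. [8]. The problem and the theorem are theirs, as is the idea of representing incidences by features and grouping them into redundancy classes. Earlier, Bonet et al. [3] discarded redundant features greedily during generation. Chen [4] evaluates one of the pruning methods of [8] in a large empirical study.

Forcing an exact cover by a budget with no slack is a standard technique; see Garey and Johnson [6, Chapter 3]. A recent example is the reduction of Alberti et al. [1] from 3DM to the puzzle Letter Boxed, in which a bounded number of words must cover all letters. Our contribution is only the observation that this technique applies to feature pruning with no gadget beyond the triples themselves.

Related selection problems occur elsewhere. If redundancy classes are viewed as colours, (S1) says that $K$ is *tropical*, a condition studied for dominating sets by Anglès d'Auriac et al. [2]. E-graph extraction also chooses representatives of equivalence classes subject to dependencies, and is NP-hard [11, 7]. There, however, a node depends on a class and may use any of its members [12], whereas a feature depends on specific features. Our proof uses none of these results.

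## 5 Conclusion and Future Work

We proved that MaxFeaturePrune is NP-complete by reading a table of triples as a set of features. The proof also shows that deciding whether all redundancy can be removed is hard with redundancy classes and dependency components of size at most three.

Both our reduction and that of [8] choose feature values and dependencies freely. Neither establishes hardness for the feature sets that the Weisfeiler-Leman algorithm generates on a fixed planning domain. The small dependency components in Corollary 3.3 may make it a useful starting point for that question.
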